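\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tx}{\tilde x}
\newcommand{\tw}{\tilde w}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A Short Stability Proof for Adaptive Topology
Identification\\ of Undirected Signed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
Sekercioglu, Wang, Fontan, and Dimarogonas state that the errors of their
adaptive protocol for identifying undirected signed networks are uniformly
semiglobally practically asymptotically stable. They assume normalized
weights, a gain larger than the number of agents, and a $\delta$-persistently
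exciting regressor that is both a regular function of time and tracking error
and the output of an auxiliary filter. Under these hypotheses we give a short
proof, based on one integration by parts, of the stronger property of uniform
global asymptotic stability. We read excitation as a Gramian bound at frozen
states, because with the trajectory-based definition printed in their paper the
statement is false. A converse shows that our estimate covers every regressor
of the same regularity for which their conclusion holds.
\end{abstract}

\section{INTRODUCTION}
The agents of a social or robotic network may attract some neighbors and repel
others. Such interactions are described by a signed graph, whose repelling
Laplacian can be indefinite \cite{shi}. When the graph is unknown, a controller
has to estimate the edge weights while stabilizing a possibly unstable network.

Adaptive methods do this by making the network track an auxiliary system that
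supplies excitation \cite{zhu,rwd1,rwd2}. Sekercioglu, Wang, Fontan, and
Dimarogonas \cite{swfd} extended the edge-based design of \cite{rwd1,rwd2} to
undirected signed graphs. Their Propositions~1 and~2 give uniform global
asymptotic stability (UGAS) under excitation with respect to the full error,
by appeal to a filtering lemma and a stability theorem for adaptive systems.
Their main result, Proposition~3, asserts uniform semiglobal practical
asymptotic stability (USPAS) under excitation with respect to the tracking
error alone. Its proof adds a cross term and an improper integral to the
energy, balances the derivatives with a small parameter, and invokes a theorem
of \cite{cl}. A similar construction is used for directed graphs in
\cite{razaq}.

The error system is of a classical type. Its linear version was treated in
\cite{mn,anderson}. The available nonlinear tools include limiting equations
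\cite{artstein}, integral criteria \cite{plt}, Matrosov's theorem
\cite{lppt,lpptpre}, and strict Lyapunov functions \cite{lpm,rm}. The closest
general results are those of Lor\'ia, Panteley, Popovi\'c, and Teel
\cite{lppt,lpptpre}, who already identify excitation at zero tracking error as
the decisive condition. We claim no novelty for that criterion.

Our contribution is a shorter route to all three propositions of \cite{swfd}.
The energy makes the tracking error square integrable. One identity, linear in
the errors, bounds the weight error by the tracking error over the next
excitation window. The whole error is then square integrable and nonincreasing
in norm, so it decays uniformly. We need no strict Lyapunov function, small
parameter, limiting argument, or external stability theorem. The identity is
the least-squares normal equation integrated by parts, a linear counterpart of
the usual cross-term computation. Deducing uniform convergence from an integral
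bound is a known idea; see \cite{plt}.

One qualification is necessary. Two notions of excitation are used in
\cite{swfd}, one along solutions and one at frozen states. Proposition~3 of
\cite{swfd} is false under the first, and also under the second if only the
norm of the regressor is tested (Example~\ref{ex1}). We prove it under the
Gramian form of the second, keeping its other hypotheses, and obtain UGAS. We
then show that the condition our estimate uses is necessary for USPAS, so no
other reading can yield a further valid case. Propositions~1 and~2 are proved
under their original definition of excitation, with synchronization meaning
that the tracking error tends to zero.

\textit{Notation:} We write $|\cdot|$ for the Euclidean norm and its induced
matrix norm, $\one$ for the vector of ones, and $\diag(v)$ for the diagonal
matrix with diagonal $v$. Symmetric matrices are compared as quadratic forms.
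A continuous function $\beta(r,t)$ is of class $\mathcal{KL}$ if it vanishes
at $r=0$, increases in $r$, and decreases to zero in $t$.

\section{Preliminaries on Excitation}
We need only three definitions.

\begin{definition}\label{d:pe}
A matrix function $R(t)$ is \textit{persistently exciting} (PE) if there are
$T,\mu>0$ such that, for all $t\ge0$,
\begin{equation}\label{pe}
\int_t^{t+T}R(s)^\top R(s)\,ds\ge\mu I.
\end{equation}
\end{definition}

\begin{definition}\label{d:sol}
(\cite{plt}, \cite[Def.~2]{swfd}) Let $\chi_1$ be a part of the state $\chi$
of a time-varying system. A function $\phi(t,\chi)$ is \textit{u$\delta$-PE
along solutions} with respect to $\chi_1$ if, for all $r,\delta>0$, there are
$T,\mu>0$ with the following property. If a solution has $|\chi(t_0)|\le r$
and $|\chi_1|\ge\delta$ on $[t,t+T]$, where $t\ge t_0$, then
$\int_t^{t+T}\phi\phi^\top ds\ge\mu I$ along it.
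\end{definition}

\begin{definition}\label{d:frozen}
A matrix function $B(t,\tx)$ is \textit{u$\delta$-PE at frozen states} with
respect to $\tx$ if $B(\cdot,\tx)$ is PE for each fixed $\tx\ne0$.
\end{definition}

Definition~\ref{d:frozen} is the Gramian form of the test in
\cite[Lemma~1]{lppt}, which \cite{swfd} invokes in the proof of its main
result. The same matrix $B^\top B$, at a frozen state, is integrated in the
Lyapunov function of \cite{razaq}.

\section{Model and Problem Formulation}
We recall the setting of \cite{swfd}. There are $N\ge2$ scalar agents. Let
$\bar E\in\R^{N\times\bar M}$, with $\bar M=N(N-1)/2$, be an oriented incidence
matrix of the complete graph, and put $L(v):=\bar E\diag(v)\bar E^\top$. The
network is
\[
\dot x=F(x)-Lx+u,\qquad L:=L(\bar w),
\]
where $F$ is known and $\bar w\in\R^{\bar M}$ lists the unknown signed weights,
with zeros for absent edges. The protocol is
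\begin{align}
u&=-F(x)-c_1\tx+\dot{\hat x}+L(\hat w)\hat x,\notag\\
\dot{\hat w}&=-B^\top\tx,\notag\\
\dot{\hat x}&=-\hat x+\phi.\label{filter}
\end{align}
Here $\tx:=x-\hat x$ is the tracking error, $\phi\in\R^N$ is a design input,
and the regressor is $B:=\bar E\diag(\hat z)$ with $\hat z:=\bar E^\top\hat x$.
Note that $Bv=L(v)\hat x$ for every $v$. With $\tw:=\bar w-\hat w$ and
$K:=c_1I+L$, the error $\xi:=(\tx,\tw)$ obeys
\begin{equation}\label{err}
\dot{\tx}=-K\tx-B\tw,\qquad \dot{\tw}=B^\top\tx.
\end{equation}
The problem is to show that $\xi\to0$, uniformly in the initial time and over
bounded sets of initial states. When $\hat x$ is an independent state, these
sets bound $\hat x(t_0)$ too, as in Definition~\ref{d:sol}. Together with
$|\xi(t)|\le|\xi(t_0)|$, this gives UGAS.

\section{Main Results}
Suppose that $a:=c_1+\lambda_{\min}(L)>0$. Whatever the regressor,
\eqref{err} gives $\frac{d}{dt}|\xi|^2=-2\tx^\top K\tx\le-2a|\tx|^2$, as
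observed in \cite{swfd}. Hence
\begin{equation}\label{energy}
|\xi|\text{ is nonincreasing},\qquad
\int_{t_0}^{\infty}|\tx|^2dt\le\frac{|\xi(t_0)|^2}{2a}.
\end{equation}
In each setting below the solutions are therefore bounded and exist for all
$t\ge t_0$. The following lemma transfers the integral bound from $\tx$ to
$\tw$.

\begin{lemma}\label{key}
Let $a>0$ and let $\xi$ solve \eqref{err} on $[t_0,\infty)$. Suppose that a
Lipschitz matrix function $R(t)$ and a constant $b$ satisfy, almost everywhere,
\begin{equation}\label{bounds}
|R|,|\dot R|\le b,\qquad |\dot{\tw}|,\ |\dot{\tx}+R\tw|\le b|\tx|.
\end{equation}
If \eqref{pe} holds for all $t\in[t_0,t_1]$, then
\begin{equation}\label{decay}
(t_1-t_0)\,|\xi(t_1)|^2\le C\,|\xi(t_0)|^2,
\end{equation}
where $C$ depends only on $a$, $b$, $T$, and $\mu$.
\end{lemma}
\begin{proof}
Fix $t\in[t_0,t_1]$ and put $G(s):=\int_s^{t+T}R^\top R\,d\tau$ for
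$s\in[t,t+T]$. Since $\dot G=-R^\top R$,
\begin{equation}\label{identity}
\frac{d}{ds}\big(G\tw-R^\top\tx\big)
=G\dot{\tw}-\dot R^\top\tx-R^\top(\dot{\tx}+R\tw).
\end{equation}
The right side has norm at most $k|\tx|$, where $k:=Tb^3+b+b^2$. Integrating
\eqref{identity}, with $G(t)\ge\mu I$ and $G(t+T)=0$, we get
\[
\mu|\tw(t)|\le b|\tx(t)|+b|\tx(t+T)|+k\!\int_0^T\!|\tx(t+s)|\,ds.
\]
By \eqref{energy}, every forward translate of $\tx$ has norm at most
$|\xi(t_0)|/\sqrt{2a}$ in $L^2[t_0,t_1]$. By the triangle inequality, the norm
of $\tw$ there is at most $\gamma:=(2b+kT)/\mu$ times this number. As $|\xi|$
is nonincreasing,
\[
(t_1-t_0)|\xi(t_1)|^2\le\int_{t_0}^{t_1}|\xi|^2dt
\le\frac{1+\gamma^2}{2a}|\xi(t_0)|^2,
\]
which is \eqref{decay}.
\end{proof}

The next three propositions are numbered as in \cite{swfd}. We begin with an
input that may depend on the full error. Throughout, $\rho$ denotes a
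continuous nondecreasing function.

\begin{assumption}\label{a1}
The function $\phi(t,\xi)$ is locally Lipschitz, and $|\phi|$,
$|\partial\phi/\partial t|$, and $|\partial\phi/\partial\xi|$ are at most
$\rho(|\xi|)$ almost everywhere.
\end{assumption}

\begin{proposition}\label{p1}
Let $c_1>-\lambda_{\min}(L)$. Let $\phi$ satisfy Assumption~\ref{a1} and be
u$\delta$-PE along the solutions of \eqref{filter}--\eqref{err} with respect to
$\xi$. Then $\xi=0$ is UGAS. In particular, $\hat w\to\bar w$ and
$x-\hat x\to0$. If also $\phi(t,0)\equiv0$, then $x\to0$.
\end{proposition}
\begin{proof}
Fix $r,\delta>0$, take $T,\mu$ from Definition~\ref{d:sol}, and let
$|(\xi,\hat x)(t_0)|\le r$. Then $|\xi|\le r$ by \eqref{energy}, and
$|\hat x|\le r+\rho(r)$ by \eqref{filter}. So $\dot\xi$ and $\dot{\hat x}$ are
bounded too, and a single constant $b$ bounds $|K|$, $|\hat x|$, $|B|$,
$|\dot B|$, $|\phi|$, and $|\dot\phi|$ along all these solutions. Thus
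\eqref{bounds} holds with $R=B$.

Choose an integer $n$ with $n\mu\ge2b^2+2b$, put $S:=nT$, and suppose that
$|\xi|\ge\delta$ on $[t,t+S]$. We pass the excitation through the filter in the
standard way (cf.\ \cite[Property~1]{lpptpre}). For a unit vector $q$, set
$y:=q^\top\hat x$ and $g:=q^\top\phi=\dot y+y$. Integrating over $[t,t+S]$,
\[
n\mu\le\int g^2=[gy]_t^{t+S}+\int(g-\dot g)y\le2b^2+2b\int|y|.
\]
So $\int|y|\ge1$. By Cauchy--Schwarz and scaling,
\begin{equation}\label{xhat}
\int_t^{t+S}(q^\top\hat x)^2ds\ge\frac{|q|^2}{S}\qquad\text{for all }q\in\R^N.
\end{equation}
Sum \eqref{xhat} over the rows $q^\top$ of $L(v)$. Each $-v_k$ is an entry of
$L(v)$, and $Bv=L(v)\hat x$, so $\int_t^{t+S}|Bv|^2ds\ge|v|^2/S$.

If $|\xi(t_1+S)|\ge\delta$, this bound holds for all $t\in[t_0,t_1]$ by
monotonicity, and Lemma~\ref{key} gives $(t_1-t_0)\delta^2\le Cr^2$. Hence
$|\xi(t)|<\delta$ for $t>t_0+S+Cr^2/\delta^2$, which proves UGAS. If
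$\phi(t,0)\equiv0$, then $|\phi|\le\rho(r)|\xi|\to0$, so $\hat x\to0$ by
\eqref{filter}, and $x\to0$.
\end{proof}

The proof in \cite{swfd} asserts $x\to0$ without requiring
$\phi(t,0)\equiv0$, but some such condition is needed. If $\phi$ depends only
on time and $\phi^\top$ is PE, then \eqref{xhat} holds on every window, so even
$x_1-x_2$ does not tend to zero.

For normalized weights, the gain can be chosen without knowing $L$.

\begin{assumption}\label{a2}
$|\bar w_k|\le1$ for all $k$, and $c_1>N$.
\end{assumption}

As in \cite{swfd}, this implies $a>0$, because
\begin{equation}\label{gain}
L\ge-\bar E\bar E^\top=\one\one^\top-NI\ge-NI.
\end{equation}

\begin{proposition}\label{p2}
Proposition~\ref{p1} holds with Assumption~\ref{a2} in place of the condition
$c_1>-\lambda_{\min}(L)$.
\end{proposition}
\begin{proof}
By \eqref{gain}, $c_1>N\ge-\lambda_{\min}(L)$.
\end{proof}

We turn to the main result. The design now depends on the tracking error and
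on a parameter $\theta$ in a nonempty set $\Theta$. Following \cite{swfd},
consider \eqref{err} with
\begin{equation}\label{static}
B=B_\theta(t,\tx):=\bar E\diag\big(\hat z_\theta(t,\tx)\big),
\end{equation}
where $\hat z_\theta$ is differentiable and
\begin{equation}\label{reg}
\max\Big\{|\hat z_\theta|,\Big|\frac{\partial\hat z_\theta}{\partial t}\Big|,
\Big|\frac{\partial\hat z_\theta}{\partial\tx}\Big|\Big\}\le\rho(|\tx|).
\end{equation}
We allow $\rho$ to depend on $\theta$.

\begin{definition}\label{d:uspas}
(\cite{cl}) The system is \textit{USPAS on $\Theta$} if, for all
$\Delta>\delta>0$, there are $\theta\in\Theta$ and $\beta\in\mathcal{KL}$ such
that $|\xi(t)|\le\delta+\beta(|\xi(t_0)|,t-t_0)$ whenever
$|\xi(t_0)|<\Delta$ and $t\ge t_0\ge0$.
\end{definition}

\begin{proposition}\label{p3}
Let Assumption~\ref{a2} and \eqref{reg} hold. Suppose that, for some
$\theta\in\Theta$:
\begin{itemize}
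\item[(i)] along every solution of \eqref{err}, \eqref{static}, we have
$\hat z_\theta(t,\tx(t))=\bar E^\top\hat x(t)$, where $\hat x$ solves
\eqref{filter} with a given locally bounded input $\phi(t,\tx,\theta)$;
\item[(ii)] $B_\theta$ is u$\delta$-PE at frozen states with respect to $\tx$.
\end{itemize}
Then, for this $\theta$ and each $r>0$, there is $\tau>0$ such that
\begin{equation}\label{exp}
|\xi(t)|\le2^{\,1-(t-t_0)/\tau}\,|\xi(t_0)|
\end{equation}
whenever $|\xi(t_0)|\le r$ and $t\ge t_0\ge0$. In particular, the origin is
UGAS, and the system is USPAS on $\Theta$.
\end{proposition}
\begin{proof}
\textit{Step 1: $R:=B_\theta(\cdot,0)$ is PE.} Fix a nonzero $q\perp\one$. By
(ii), it suffices to show that $h(s):=\hat z_\theta(t,sq)$ is constant for each
$t$. Put $J:=\partial\hat z_\theta/\partial\tx$, and start a solution at any
$(t,\tx,\tw)$. The initial rate of change of $\hat z_\theta$ along it is
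\[
\partial\hat z_\theta/\partial t-JK\tx-JB_\theta\tw.
\]
By (i), $\frac{d}{dt}\hat z_\theta=-\hat z_\theta+\bar E^\top\phi$, so this
rate has a bound independent of $\tw$. Hence $JB_\theta=0$ everywhere.

Where $\hat z_\theta=\bar E^\top\hat x\ne0$, the pairs $\{i,j\}$ with
$\hat x_i\ne\hat x_j$ connect all $N$ nodes, since two nodes of equal value
have a common neighbor. There the columns of $B_\theta$ span $\one^\perp$, so
$Jq=0$. Thus $h'=0$ wherever $h\ne0$. It follows that $(|h|^2)'\equiv0$, so
either $h\equiv0$ or $h'\equiv0$, as required.

\textit{Step 2: decay.} Let $|\xi(t_0)|\le r$. Then $|\xi|\le r$ throughout,
and \eqref{reg} gives $|B_\theta-R|\le|\bar E|\rho(r)|\tx|$. Since
\[
\dot{\tx}+R\tw=-K\tx-(B_\theta-R)\tw,
\]
the bounds \eqref{bounds} hold with $b:=|K|+(1+r)|\bar E|\rho(r)$. By
Lemma~\ref{key}, $|\xi|$ is at least halved over every interval of length
$\tau:=4C$. This gives \eqref{exp}. Taking $r=\Delta$ verifies
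Definition~\ref{d:uspas} for every $\delta$.
\end{proof}

Hypothesis (i) is the requirement $\hat z_\theta=\bar E^\top\hat x$ in
\cite[Prop.~3]{swfd}. It is restrictive: by Step~1, it forces the regressor to
take the same value at all tracking errors in $\one^\perp$. Step~2 uses (i) and
(ii) only through the excitation of $B_\theta(\cdot,0)$, and we now show that
this condition cannot be weakened. The argument is that of
\cite[Thm.~1]{lpptpre}, where the result is credited to \cite{artstein}. It is
not needed for Proposition~\ref{p3}.

\begin{proposition}\label{p4}
Under Assumption~\ref{a2} and \eqref{reg}, the system \eqref{err},
\eqref{static} is USPAS on $\Theta$ if and only if $B_\theta(\cdot,0)$ is PE
for some $\theta\in\Theta$.
\end{proposition}
\begin{proof}
Sufficiency is Step~2 above. For necessity, take $\theta,\beta$ from
Definition~\ref{d:uspas} with $\delta=1/4$ and $\Delta=2$, and choose $T>0$
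with $\beta(1,T)\le1/4$. Start at any time $t$ from $\xi^*:=(0,v)$, where
$|v|=1$. The solution stays in the closed unit ball, where the vector field has
a Lipschitz constant $\ell$ independent of time. At $\xi^*$ the field equals
$(-B_\theta(s,0)v,0)$. Since $|\xi(t+T)|\le1/2$, Gronwall's inequality gives
\[
\tfrac12\le|\xi(t+T)-\xi^*|\le e^{\ell T}\int_t^{t+T}|B_\theta(s,0)v|\,ds.
\]
By Cauchy--Schwarz, \eqref{pe} holds with $\mu=e^{-2\ell T}/(4T)$.
\end{proof}

\section{Examples}
Let Assumption~\ref{a2} hold, and put
$p(t):=[\sin t\ \ \sin2t\ \cdots\ \sin Nt]^\top$. Then
$\int_t^{t+2\pi}pp^\top ds=\pi I$, and hence
$\int_t^{t+2\pi}|L(v)p|^2ds\ge\pi|v|^2$. So the choice $\hat x=p$,
$\phi=\dot p+p$, $\hat z_\theta=\bar E^\top p$ meets all the hypotheses of
Proposition~\ref{p3}. The next two examples explain the form of these
hypotheses.

\begin{example}\label{ex1}
\textit{Other readings of (ii).} Let $N=3$ and, for all $\theta$, take
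$\phi\equiv\hat x\equiv[1\ 0\ 0]^\top$ and
$\hat z_\theta\equiv\bar E^\top\hat x$. Then \eqref{reg} and (i) hold. If $v$
is the coordinate vector of the edge $\{2,3\}$, every point $(0,sv)$,
$s\in\R$, is an equilibrium, so the system is not USPAS.

Nevertheless, $B_\theta$ is u$\delta$-PE along solutions with respect to $\tx$.
Indeed, every function is: by \eqref{energy}, the inequality $|\tx|\ge\delta$
cannot hold on a window of length $T>r^2/(2a\delta^2)$. Being constant and
nonzero, $B_\theta$ also passes the test $\int_t^{t+T}|B_\theta|\,ds\ge\mu$ of
\cite[Lemma~1]{swfd}. Thus \cite[Prop.~3]{swfd} fails under both readings.
Finally, a frozen-state condition on $B_\theta B_\theta^\top$ in place of
$B_\theta^\top B_\theta$ can never hold, because $\one^\top B_\theta=0$.
\end{example}

\begin{example}\label{ex2}
\textit{Hypothesis (i) cannot be dropped.} The function
$\hat z_\theta=|\tx|^2\bar E^\top p(t)$ satisfies \eqref{reg} and (ii), but
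every point $(0,v)$ is an equilibrium.
\end{example}

\begin{example}\label{ex3}
\textit{The input simulated in \cite{swfd}.} This input is
$\phi=\tanh(\kappa\tx)p_e(t)$, with $p_e$ a scalar trigonometric polynomial.
For all $\kappa$ and $v$, the point $(\tx,\tw,\hat x)=(0,v,0)$ is an
equilibrium of \eqref{filter}--\eqref{err}. So no choice of $\kappa$ makes the
weight error small from all initial states in a given ball, although particular
trajectories may do well.

Adding $\epsilon p(t)$ to $\phi$, for any $\epsilon>0$, repairs this using
measured signals only. Let $|\xi(t_0)|\le r$. By \eqref{energy}, the term
$\tanh(\kappa\tx)p_e$ has $L^2$ norm at most
$m:=|\kappa|\,r\sup|p_e|/\sqrt{2a}$. For a unit vector $q$, the norm of
$q^\top\phi$ in $L^2[t,t+2\pi n]$ is then at least $\epsilon\sqrt{\pi n}-m$,
which exceeds $1$ for large $n$. Hence Proposition~\ref{p2} applies, and
$\hat w\to\bar w$. By \eqref{filter}, the residual motion satisfies
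$\limsup_{t\to\infty}|x(t)|\le\epsilon\sqrt N$.
\end{example}

\section{CONCLUSIONS}
The stability analysis of the protocol of \cite{swfd} reduces to the energy
bound \eqref{energy} and the identity \eqref{identity}. With excitation read as
a Gramian bound at frozen states, the hypotheses of its main result give UGAS,
at an exponential rate on each ball and without tuning $\theta$. With
excitation read along solutions, that result is false. For regressors
satisfying \eqref{reg}, and under Assumption~\ref{a2}, its conclusion holds
exactly when some admissible regressor is persistently exciting at zero
tracking error.

\end{document}
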